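\documentclass{article}

\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}[1]{\mathbb E \left[#1\right]}
\newcommand{\PP}{\mathbb P}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\II}{\mathds 1}
\newcommand{\eps}{\varepsilon}

\title{The Sharp Constant in Advice-Efficient Prediction\\ with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In advice-efficient prediction a player competes for $T$ rounds with $N$ experts and may consult only $M$ of them per round. The order of the minimax regret is known. We determine its leading constant: the minimax regret is $\lr{\frac12+o(1)}\sqrt{NT/M}$ whenever $1\ll M\ll N/\ln N$ and $T\gg N/M$. The best earlier constants that we know of are $\sqrt2$ from above and $0.03$ from below. We also prove the bound $\sqrt{(\lceil N/M\rceil-1)T}+\sqrt{(T/2)\ln M}$ for all $N$, $M$, and $T$.
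\end{abstract}

\section{Motivation}

When advice is costly, one would like to know how much regret a given budget of queries entails. \citet{SBC13} showed that $M$ queries per round suffice for regret $2\sqrt{(N/M)T\ln N}$, and \citet{SBCA14} proved a lower bound of $0.03\sqrt{NT/M}$. \citet{YPA18} obtained the optimal order, $\sqrt{T(N/M+\ln N)}$, with a two-layer algorithm that runs bandit algorithms on groups of experts. The best bound that we know of for $K$-armed bandits is $\sqrt{2KT}$ \citep{LS19,ZL19}, so this approach gives the leading term $\sqrt{2NT/M}$.

With full information the minimax regret is known asymptotically, constant included: it is $\sqrt{(T/2)\ln N}$ \citep{CBL06}. We prove the corresponding statement for a budget that is large, but small compared with the number of experts.

\section{Setting and Notations}

A game consists of an action space $\cal X$, an outcome space $\cal Y$, and a loss $\ell:{\cal X}\times{\cal Y}\to[0,1]$. The outcomes $y_t$ and the advice $\psi_t^h\in\cal X$ of experts $h\in\{1,\dots,N\}$ are fixed in advance for $t=1,\dots,T$, and $T$ is known. In round $t$ the player chooses $X_t\in\cal X$ and then sees $y_t$. During the round it may query the advice of at most $M\le N$ experts. We write $\ell_t^h=\ell(\psi_t^h,y_t)$ and let $h^\star$ minimize $\sum_t\ell_t^h$. The regret is $\sum_t\ell(X_t,y_t)-\sum_t\ell_t^{h^\star}$. We denote by $R(N,M,T)$ the supremum over games of the minimax expected regret.

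For the upper bounds we use \emph{strategies}. Before each round a strategy selects the experts to query and a distribution over them, and afterwards it observes their losses. Its loss is the mean loss under that distribution. The player matches this loss in expectation by following an expert drawn from the distribution. We write $x^+=\max\{x,0\}$.

\section{Main Result}

The main theorem is attained by running Algorithm \ref{algo:main} on groups of experts.

\begin{theorem}
\label{thm:upper}
For every $\alpha>0$ there is $C_\alpha$ such that, for $C_\alpha\le M\le N$ and $T\ge C_\alpha N/M$,
\[
R(N,M,T)\le(1+\alpha)\lr{\frac12\sqrt{\frac NM T}+\sqrt{\frac T2\ln M}}.
\]
\end{theorem}

\begin{theorem}
\label{thm:lower}
For every $\alpha>0$ there is $C_\alpha$ such that, for $N\ge C_\alpha$, $1\le M\le N$, and $T\ge C_\alpha(N/M+\ln N)$,
\[
R(N,M,T)\ge(1-\alpha)\sqrt{T\lr{\frac N{4M}+\frac{\ln N}2}}.
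\]
This holds already for binary prediction with the zero-one loss.
\end{theorem}

\begin{theorem}
\label{thm:all}
For all $1\le M\le N$ and $T\ge1$,
\[
R(N,M,T)\le\sqrt{\lr{\lceil N/M\rceil-1}T}+\sqrt{\frac T2\ln M}.
\]
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} give
\[
R(N,M,T)=\lr{\frac12+o(1)}\sqrt{\frac NMT}
\qquad\text{as}\qquad M\to\infty,\quad\frac N{M\ln N}\to\infty,\quad\frac{TM}N\to\infty,
\]
with no condition on the relative speeds of the three limits. For $M\gg N/\ln N$ they match as well, at the full-information value. We do not determine the constant in two regimes. When $M$ is of order $N/\ln N$ our bounds differ by a factor of at most $\sqrt2+o(1)$. For bounded $M$, Theorems \ref{thm:lower} and \ref{thm:all} place the constant between $\frac12$ and $1$. The threshold $C_\alpha$ in Theorem \ref{thm:upper} is very large, and Theorem \ref{thm:all} rests on the minimax theorem. Unlike the bound of \citet{SBC13}, both upper bounds use knowledge of $T$.

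\paragraph{Parameters.} Let $\eps\le1/10$ be the reciprocal of a positive integer and let $n$ be a multiple of $\eps^{-6}$. Put
\begin{gather*}
m=\eps n,\qquad k=\eps^6n,\qquad p=n^{-2/3},\qquad U=\sqrt{NT/n},\qquad G=\eps^{-5}U,\qquad L=\lceil\eps^3N\rceil,\\
g_t=\frac12\sqrt{\frac Nn\lr{T-t+\eps^2T}},\qquad \delta=\frac{kg_T}{4N}=\frac{\eps^7nU}{8N},\qquad H=n\delta.
\end{gather*}
The algorithm has three parts and uses at most $n+k+3m$ queries per round.

\paragraph{The reference.} This is a slowly learning strategy with $2m$ queries, given by Lemma \ref{lem:ref}. It ignores the other two parts. Its loss is $r_t$, and we put $\xi_t^h=r_t-\ell_t^h$. Before round $t$ it announces a set $V_t\subseteq\{1,\dots,N\}$. It runs internally a copy of the strategy H-INF of Lemma \ref{lem:known}, which we call \emph{expert $0$}.

\paragraph{The tests.} A test consists of an expert and a score, and an expert may have several tests. The tests are kept in a junior pool of size at most $k$ and a senior pool of size at most $n$, as specified in the box. To \emph{shortlist} a test means to remove it from its pool and to append its expert to a list, with repetitions allowed.

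\begin{algorithm}[t]
Start with empty pools and an empty list.\\
\For{$t=1,\dots,T$}{
\textbf{1.} Drop the junior tests of experts outside $V_t$.\\[3pt]
\textbf{2.} Independently for each $h\in V_t$, create a Poisson$(1/g_t)$ number of tests of $h$, with independent scores uniform on $(-1,0]$. If all the new tests fit in the junior pool, accept them all. Otherwise reject them all.\\[3pt]
\textbf{3.} Query the experts of both pools, run the reference, and play as the master prescribes. Add $\xi_t^h$ to the score of every test of $h$.\\[3pt]
\textbf{4.} Drop all tests with score $\le0$. Shortlist the senior tests with score $\ge H$.\\[3pt]
\textbf{5.} Junior tests with score $\ge\delta$ \emph{graduate} to the senior pool one at a time, in lexicographic order of (round of creation, expert, initial score). After each graduation, if the senior pool has $n+1$ tests, shortlist them all (an \emph{overflow}). Otherwise, with probability $p$, shortlist the graduate and hold an audit.
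}
\textbf{Audit.} Mark each senior test independently with probability $p$. The \emph{tax} $\pi$ is the $j$-th largest marked score, where $j=\lceil p(n-2k)\rceil$, or $0$ if there are fewer than $j$ marks. Replace each senior score $z$ by $(z-\pi)^+$. Shortlist the marked tests, and then drop the tests with score $0$.
\caption{Advice-efficient prediction with a pool of tests.}
\label{algo:main}
\end{algorithm}

\paragraph{The master.} In round $t$ the \emph{trader} puts weight $1/(n+k)$ on the expert of each test that is in a pool at step 3 and was created before round $t$. It puts the remaining weight on the reference. The \emph{junior trader} does the same with the junior pool only. Their \emph{gains} $\Gamma_t$ and $\Gamma'_t$ are the cumulative loss of the reference minus their own cumulative losses. The master runs H-INF with $m$ queries on the following $L+3$ \emph{candidates}:
\begin{itemize}
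\item expert $0$;
\item for each of the two traders, the strategy that follows it until its gain reaches $G$, and follows the reference afterwards;
\item for each $i\le L$, the strategy that follows the trader through the round in which the $i$-th list entry is made, and follows the expert of that entry afterwards.
\end{itemize}
Playing or observing a candidate takes at most one additional query.

\medskip
The intuition for the constant is as follows. Creating tests at rate $1/g_t$ costs about $N/(8ng_t)\approx g_{t-1}-g_t$ per round. In return, an expert that pulls ahead is shortlisted after a lead of about $g_t$. If this happens in round $t$, the total is $(g_0-g_t)+g_t=g_0\approx U/2$, whatever the value of $t$.

Several ingredients have predecessors. The scores are cumulative-sum statistics in the manner of \citet{Pag54}, and \citet{CK14} search for a biased coin by similar tests in a stochastic model. Pools of sampled experts with eviction rules were used to save memory by \citet{PZ22} and \citet{PR23}. The latter paper also faces the obstacle that inserting the best expert changes the fate of the rest of the pool. Our audits are designed so that a senior test cannot affect the others without being shortlisted.

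\section{Analysis}

We start from two published results. First, exponential weights on $d$ fully observed loss sequences in $[0,1]$ has regret at most $\sqrt{(T/2)\ln d}$ on every realization \citep[Theorem 2.2]{CBL06}. Second, there are an absolute constant $C$ and a $K$-armed bandit algorithm, INF, such that for every fixed loss sequence and every $z>0$ the regret exceeds $C(1+z)\sqrt{KT}$ with probability at most $e^{-z}$ \citep[Theorem 18]{AB10}. The next lemma combines them by the two-layer construction of \citet{YPA18}, whose name H-INF we keep.

\begin{lemma}
\label{lem:known}
(a) Suppose a strategy with $M_0$ queries has expected regret at most $\rho$ on all loss sequences of $N_0$ experts. Then for every integer $d\ge1$ a strategy with $dM_0$ queries has expected regret at most $\rho+\sqrt{(T/2)\ln d}$ for any $N\le dN_0$ experts.

(b) There is a strategy, H-INF, with $m$ queries whose regret $D$ satisfies, for an absolute constant $C_0$,
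\[
\sqrt{\E{(D^+)^2}}\le C_0\sqrt{\lceil N/m\rceil T}+\sqrt{(T/2)\ln m}.
\]
\end{lemma}

\begin{proof}
Cover the experts by $d$ groups of size $N_0$, repeating experts if necessary. Run one copy of the strategy on each group and mix the copies by exponential weights. On every realization the regret is at most that of a copy containing $h^\star$, plus $\sqrt{(T/2)\ln d}$. For (b), use $m$ copies of INF and integrate the tail bound.
\end{proof}

In the analysis of Algorithm \ref{algo:main} we first fix $\eps$, then take $n$ sufficiently large in terms of $\eps$, and then take $N$ and $T/N$ sufficiently large in terms of both. Constants in $O(\cdot)$ are absolute, and constants in $O_\eps(\cdot)$ depend only on $\eps$. The notation $o(\cdot)$ refers to $N,T/N\to\infty$ with $\eps$ and $n$ fixed. Thus $\delta\to\infty$, while $H$, $N$, and $\sqrt T$ are all $o(U)$. In particular we may assume $\delta>1$ and $H\ge\delta+1$. We put $\zeta=\exp(-n^{1/4})$ and
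\[
S_t=\sum_{s\le t}\xi_s^{h^\star}.
\]

The reference is constructed in Lemma \ref{lem:ref} in the appendix. It satisfies
\begin{equation}
\label{eq:var}
\sum_{h\in V_t}(\xi_t^h)^2\le\frac N{1-3\eps}\lr{\frac14+\nu_t},\qquad\text{where }\nu_t\ge0\text{ and }\E{\nu_t}\le\frac1{4m}.
\end{equation}
Moreover, on an event $\cal E$ that is determined by the reference and has probability $1-O(\eps^3)$,
\begin{equation}
\label{eq:ref}
S_T\le G,\qquad\text{and}\qquad h^\star\in V_t\text{ for every $t$ with }S_{t-1}\ge-1.
\end{equation}

\subsection{The cost of the tests}

Condition on the entire run of the reference. A \emph{birth} is a triple (round, expert, initial score). The births generated in step 2 form a Poisson process, whose intensity we call $\mu$. The \emph{free pool} is the junior pool that would result if no birth were rejected. A birth is \emph{present} in round $t$ if it is in the free pool at step 3 of that round.

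Each possible birth has a deterministic life in the free pool. It is present during an interval of rounds, and then it graduates, or is dropped, or the game ends. An accepted birth has the same life in the actual junior pool.

Just before the update in step 3 of round $t$, the scores of the free tests of $h$ form a Poisson process on $(-1,\delta)$ with density at most $1/g_t$. The process is empty if $h\notin V_t$. This follows by induction: old tests lie in $(0,\delta)$, new tests lie in $(-1,0]$, an update translates them all equally, and $1/g_t$ increases with $t$. In particular,
\begin{equation}
\label{eq:present}
\mu\{\text{births of $h$ present in round $t$}\}\le\frac{\delta+1}{g_T}\le\frac k{2N}.
\end{equation}

We charge each free test its score at the end of its birth round, if that score is positive. If it is dropped from the free pool in step 4 of a later round, we also charge the absolute value of its score at that time. Let $I_t$ be the total charge in rounds $1,\dots,t$.

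\begin{lemma}
\label{lem:cost}
$\E{\max_{0\le t\le T}\lr{I_t/n-(g_0-g_t)}}=O(\eps U)$. In particular, $\E{I_T}=O(nU)$.
\end{lemma}

\begin{proof}
If $\xi_t^h\ge0$, only new tests of $h$ are charged in round $t$. If $\xi_t^h<0$, only old ones are. In both cases the density bound shows that the mean charge, given the reference, is at most $\int_0^{|\xi_t^h|}z\,dz/g_t=(\xi_t^h)^2/(2g_t)$.

Since $g_{t-1}^2-g_t^2=N/(4n)$ and $g_{t-1}\le(1+\eps)g_t$ for large $T$, we have $N/(8g_t)\le(1+\eps)n(g_{t-1}-g_t)$. By \eqref{eq:var} the conditional mean of $I_t/n$ is therefore at most
\[
\frac{1+\eps}{1-3\eps}\sum_{s\le t}(g_{s-1}-g_s)(1+4\nu_s)
\le g_0-g_t+O(\eps g_0)+O(1)\sum_{s\le T}(g_{s-1}-g_s)\nu_s.
\]
The last two terms do not depend on $t$. Their expectation is $O(\eps U)$, because $g_0\le U$ and $m\ge1/\eps$.

Given the reference, each of the two kinds of charge has independent increments in $t$, because different rounds involve disjoint sets of births. Each is a Poisson sum with terms in $[0,1]$, so its variance is at most its mean. By Doob's inequality, the expected maximal deviation of $I_t$ from its conditional mean is $O(\sqrt{nU})=o(U)$.
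\end{proof}

Let $\cal W$ be the event that $\Gamma_t\ge G$ or $\Gamma_t'\ge G$ for some $t\le T$. Let $\sigma$ be the first such round, with $\sigma=T$ on ${\cal W}^c$. Let $J_t$ be the number of graduations, and $\Pi_t$ the sum of the taxes $\pi$ of the audits, in rounds $1,\dots,t$.

\begin{lemma}
\label{lem:tax}
(a) $\E{J_\sigma}=O_\eps(N)$, and the expected length of the list after round $\sigma$ is $O_\eps(Nn^{-1/3})$.

(b) There is a random variable $Y\ge0$ with $\E Y=O(\eps U)$ such that, on ${\cal W}^c$,
\[
\Pi_t-\Gamma_t\le g_0-g_t+Y\qquad\text{for all }t\le T.
\]
\end{lemma}

\begin{proof}
Let $P_t$ be the total amount deducted from scores in audits up to round $t$. Let $F_t$ be the number of tests shortlisted in step 4 up to round $t$. A test that survives its birth round contributes to $(n+k)\Gamma_t$ its current or final score, plus its deductions, minus its score at the end of its birth round. A final score can be negative only if the test is dropped in step 4. For a junior test this deficit is included in $I_t$, and for a senior test it is at most $1$. The same accounting applies to the junior trader, for which a graduate has final score at least $\delta$. Hence
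\begin{equation}
\label{eq:account}
(n+k)\Gamma_t\ge P_t+HF_t-I_t-J_t,\qquad (n+k)\Gamma_t'\ge\delta J_t-I_t.
\end{equation}
Both gains are at most $G+1$ at time $\sigma$, and $nU/\delta=8N/\eps^7$. So Lemma \ref{lem:cost} gives $\E{J_\sigma}=O_\eps(N)$ and then $\E{F_\sigma}=O_\eps(N/n)$.

In an audit, sort the senior tests by decreasing score, and extend their marks to an infinite Bernoulli$(p)$ sequence. Call the audit \emph{good} if the position of the $j$-th mark lies in $[n-3k,n-k]$. By the Chernoff bound an audit is bad with conditional probability at most $2e^{-pk^2/(3n)}\le\zeta$. A good audit deducts at least $(n-3k)\pi$ in total and leaves at most $n-k$ tests. Whether $t\le\sigma$ is known before round $t$. Therefore the expected number of audits up to round $\sigma$ is at most $p\,\E{J_\sigma}$, and the number $B$ of bad audits among them satisfies $\E B\le\zeta\,\E{J_\sigma}$.

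An overflow at the $i$-th graduation requires that $i>n$ and that none of the graduations $i-k,\dots,i-1$ caused an overflow or a good audit. Given the past, each graduation causes one of these two with probability at least $p/2$. Conditioning on the occurrence of graduation $i-k$ by round $\sigma$ and summing over $i$, we find that the expected number of overflows up to round $\sigma$ is at most $(1-p/2)^k\,\E{J_\sigma}\le\zeta\,\E{J_\sigma}$. The expected length of the list is thus at most
\[
\E{F_\sigma}+\bigl(p(1+pn)+(n+1)\zeta\bigr)\E{J_\sigma}=O_\eps(Nn^{-1/3}).
\]

For (b), note that every tax is at most $H$. On ${\cal W}^c$ we thus have $P_t\ge(n-3k)(\Pi_t-HB)$ and $\Gamma_t<G$, and \eqref{eq:account} gives
\[
\Pi_t-\Gamma_t\le\frac{I_t+4kG+J_\sigma}{n-3k}+HB
\le\frac{I_t}n+O\lr{\frac{\eps I_T}n+\eps U+\frac{J_\sigma}n}+HB.
\]
Here $\E{J_\sigma}=o(U)$ and $\E{HB}=O_\eps(\zeta n^2U)\le\eps U$. Lemma \ref{lem:cost} completes the proof.
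\end{proof}

\subsection{Finding the best expert}

The taxes depend on the tests of $h^\star$, and we have to remove this dependence. Continue to condition on the reference. Call a birth \emph{special} if its expert is $h^\star$ and it graduates from the free pool. The special births are the points of the Poisson process in a deterministic set.

Attach to every birth its own Bernoulli$(p)$ coin for step 5, and its own sequence of marks, of which the $i$-th is used in the $i$-th audit. The \emph{ghost run} is the run of the pools with all special births deleted. Given the reference, it is independent of the special births. Let $\Pi_t^\circ$ be its cumulative tax. Let $\tau$ be the first round in which the true run shortlists a special test, with $\tau=T$ if there is none.

\begin{lemma}
\label{lem:ghost}
There is an event $\cal C$ with $\PP({\cal C}^c\cap{\cal W}^c)=O_\eps(1/n)$ on which all special births in rounds $t\le\tau$ are accepted, and $\Pi_t=\Pi_t^\circ$ for all $t<\tau$.
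\end{lemma}

\begin{proof}
Call a round \emph{crowded} if more than $k$ births are present in it. Neither run rejects a birth in an uncrowded round. By \eqref{eq:present}, even after one or two specified births are added to the process, a specified round is crowded with probability at most $\PP(\mathrm{Poisson}(k/2)>k-2)\le\zeta$. The Mecke formula \citep[Chapter 4]{LP17} computes the expected number of points, or of ordered pairs of distinct points, with a given property. It is the integral, against $\mu$ or $\mu\otimes\mu$, of the probability of that property when the points are added to the process. We use it for the counts below.

Let $\Lambda$ be the $\mu$-measure of the births that graduate from the free pool. Suppose that $\Lambda>nN$. At least $3\Lambda/4$ of these births occur, except with probability $16/\Lambda$. At most $\Lambda/4$ of them occur in crowded rounds, except with probability $4\zeta$. Outside these exceptions $J_T\ge nN/2$. On the other hand, Lemma \ref{lem:tax} gives the unconditional bound $\PP(J_\sigma\ge nN/2)=O_\eps(1/n)$. Hence $\PP({\cal W}^c,\ \Lambda>nN)=O_\eps(1/n)$.

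Now suppose that $\Lambda\le nN$. Let $t_0$ be the first round by whose end special births of $\mu$-measure at least $n$ graduate from the free pool, or $T$ if there is none. Call a special birth \emph{early} if its round is at most $t_0$. An early birth either graduates before $t_0$ or is present at $t_0$, so the early births have measure at most $n+1$. Consider the following events, whose probabilities are bounded using \eqref{eq:present}.
\begin{enumerate}
\item[(i)] An early birth occurs in a crowded round. The probability is at most $(n+1)\zeta$.
\item[(ii)] In the round in which an early birth graduates from the free pool, another birth is present that was born in a crowded round. The probability is at most $(n+1)(k/2)\zeta$.
\item[(iii)] A non-special birth that graduates from the free pool occurs in a crowded round in which a special birth is present. The probability is at most $\Lambda\frac k{2N}\zeta\le nk\zeta$.
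\item[(iv)] We have $t_0<T$, and no special birth graduating from the free pool by round $t_0$ has a successful coin. The probability is at most $e^{-pn}$.
\end{enumerate}
Let $\cal C$ be the event that $\Lambda\le nN$ and none of (i)--(iv) occurs. It has the required probability. On $\cal C$ all early births are accepted by (i), and then $\tau\le t_0$ by (iv).

We claim that on $\cal C$ the two runs have the same non-special graduates up to round $t_0$. Call a maximal interval of rounds in which early births are present a \emph{stretch}. Up to round $t_0$, junior pools that agree continue to agree outside stretches. Suppose that they agree when a stretch begins. A non-special birth in this stretch that is accepted in only one run occurs in a crowded round. By (iii) it never graduates. By (ii) it is no longer present in the last round of the stretch. So the non-special graduates are the same during the stretch, and if the stretch ends before $t_0$, the junior pools agree again after it. This proves the claim.

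Finally, consider the senior pools. A special test is shortlisted if it is in the pool at an overflow, if it triggers an audit, or if it is marked. Until a special test is shortlisted, induction over the operations therefore shows that the true senior pool consists of the ghost senior pool, with the same scores, and some special tests. The two runs have the same overflows, audits, and taxes until then.
\end{proof}

Put $Q_0=0$ and $Q_t=S_t-\Pi_{t-1}^\circ$ for $t\ge1$. Note that $Q_t-Q_{t-1}\le1$.

\begin{lemma}
\label{lem:find}
On an extension of the probability space there is a random variable $Z\ge0$ with $\E Z\le g_0+o(U)$ such that $Q_\tau+g_0-g_\tau\le Z$ almost surely on ${\cal E}\cap{\cal C}$.
\end{lemma}

\begin{proof}
The argument is a form of the ballot theorem: each level that $Q$ passes by a margin $H$ supplies a birth that would be shortlisted. Set $Z=0$ outside $\cal E$. Condition on a run of the reference in $\cal E$ and on the ghost run, so that $Q$ is deterministic. For $x>0$ let $a(x)$ be the first round with $Q_t\ge x$, or $T$ if there is none. The function $f(x)=g_{a(x)}$ is non-increasing, with values in $[g_T,g_0]$. Let $\bar x=(\max_tQ_t-H)^+$.

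Fix $x\in(0,\bar x)$ and put $b=a(x+H)$. Let $s=s(x)$ be the last round in $\{1,\dots,b\}$ for which
\[
z:=S_{s-1}-\Pi^\circ_{s-1}-x\le0.
\]
Such a round exists, since round $1$ qualifies. By the choice of $s$ and $b$,
\begin{equation}
\label{eq:above}
Q_u\ge S_u-\Pi_u^\circ>x\quad\text{for }s\le u<b,\qquad Q_b\ge x+H.
\end{equation}
In particular $x<Q_s=x+z+\xi_s^{h^\star}$. This gives $z\in(-1,0]$ and $s\ge a(x)$. Also $S_{u-1}>-1$ for $s\le u\le b$, so $h^\star\in V_u$ in these rounds by \eqref{eq:ref}.

Consider the birth $\beta(x)=(s,h^\star,z)$. Without taxes its score after round $u\ge s$ would be $z+S_u-S_{s-1}\ge Q_u-x$. By \eqref{eq:above} it graduates from the free pool, so it is special.

If $\beta(x)$ occurs and $\cal C$ holds, then $\tau\le b$. Indeed, suppose that $\tau>b$. Then the birth is accepted, and the taxes up to round $b$ are those of the ghost run. Its score is at least $Q_u-x$ after step 3 of round $u$, and at least $S_u-\Pi_u^\circ-x$ at the end of that round. By \eqref{eq:above} it is not dropped, and its score is at least $H$ after step 3 of round $b$. Junior scores are below $\delta+1\le H$, so it is senior and is shortlisted in round $b$, a contradiction.

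The map $x\mapsto\beta(x)$ is injective, and on each set $\{x:s(x)=s\}$ the map $x\mapsto z$ preserves length. The levels $x$ whose births occur therefore form a Poisson process on $(0,\bar x)$ with density $1/g_{s(x)}\ge1/f(x)$. Thin it to density $1/f(x)$, and add independent Poisson points with density $1/f(x)$ on $(\bar x,\infty)$. Let $x_1$ be the smallest point. On $\cal C$ we have $\tau\le a(x_1+H)$; for $x_1>\bar x$ this just says $\tau\le T$. Consequently $Q_\tau\le x_1+H+1$ and $g_\tau\ge f(x_1+H)$, and we may take
\[
Z=x_1+H+1+g_0-f(x_1+H).
\]
The density of $x_1$ is $\PP(x_1>x)/f(x)\le1/g_T$. Hence $\E{f(x_1)}=\int_0^\infty\PP(x_1>x)\,dx=\E{x_1}$, and
\[
\E{f(x_1)-f(x_1+H)}\le\frac1{g_T}\int_0^\infty\bigl(f(x)-f(x+H)\bigr)dx\le\frac{Hg_0}{g_T}.
\]
It follows that $\E Z\le g_0+H+1+Hg_0/g_T=g_0+o(U)$.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
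We first bound the regret of Algorithm \ref{algo:main}. Let $D$ be the smallest regret of a candidate. Let $\cal F$ be the union of the events ${\cal E}^c$, ${\cal W}^c\cap{\cal C}^c$, and ${\cal W}^c\cap\{\text{the final list is longer than }L\}$. By Lemmas \ref{lem:tax} and \ref{lem:ghost} and Markov's inequality,
\[
\PP({\cal F})=O(\eps^3)+O_\eps(n^{-1/3})=O(\eps^3).
\]
Expert $0$ is a candidate, so Lemma \ref{lem:known}(b) and the Cauchy--Schwarz inequality give
\[
\E{D^+\II_{\cal F}}=O\lr{\eps^{3/2}\sqrt{NT/m}}=O(\eps U).
\]

On ${\cal F}^c\cap\cal W$ one of the two stopped traders finishes at least $G$ ahead of the reference, so $D\le S_T-G\le0$.

On ${\cal F}^c\cap{\cal W}^c$ some candidate follows the trader through round $\tau$ and follows $h^\star$ afterwards. (If $\tau=T$, the stopped trader is such a candidate.) Since $\Pi_\tau\ge\Pi_{\tau-1}=\Pi^\circ_{\tau-1}$, Lemmas \ref{lem:tax} and \ref{lem:find} give
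\[
D\le S_\tau-\Gamma_\tau\le S_\tau-\Pi_\tau+g_0-g_\tau+Y\le Q_\tau+g_0-g_\tau+Y\le Z+Y.
\]
As $Y$ and $Z$ are nonnegative, $\E D\le g_0+O(\eps U)$, where $g_0=\frac12\sqrt{1+\eps^2}\,U$.

The losses of the candidates do not depend on the master's randomization. Conditioning on them and applying Lemma \ref{lem:known}(b), we see that the master adds at most $C_0\sqrt{\lceil(L+3)/m\rceil T}+\sqrt{(T/2)\ln m}=O(\eps U)$ in expectation. Thus for each $\eps$ there are $n$ and $K_0$ such that Algorithm \ref{algo:main}, with $M_0=n+k+3m\le(1+4\eps)n$ queries, has expected regret at most
\begin{equation}
\label{eq:core}
\lr{\tfrac12+O(\eps)}\sqrt{NT/n}\qquad\text{whenever }N\ge K_0\text{ and }T\ge K_0N.
\end{equation}

Now let $N,M,T$ be as in the theorem. Choose $\eps$ small in terms of $\alpha$, and then $C_\alpha$ large in terms of $\alpha$, $\eps$, $n$, and $K_0$. If $N/M\ge K_0$, put $d=\lfloor M/M_0\rfloor$ and $N_0=\lceil N/d\rceil$. Then $N/M\le N_0\le(1+O(\eps))nN/M$, so \eqref{eq:core} applies to $N_0$ experts. Lemma \ref{lem:known}(a) gives the bound $(\frac12+O(\eps))\sqrt{NT/M}+\sqrt{(T/2)\ln M}$. If $N/M<K_0$, Lemma \ref{lem:known}(b) with $M$ queries gives $C_0\sqrt{(K_0+1)T}+\sqrt{(T/2)\ln M}$. This is at most $(1+\alpha)\sqrt{(T/2)\ln M}$ for $M\ge C_\alpha$.
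\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Lemma \ref{lem:bandit} in the appendix provides a strategy with one query and expected regret at most $\sqrt{(K-1)T}$ for $K$ experts. Apply Lemma \ref{lem:known}(a) with $d=M$ and $N_0=K=\lceil N/M\rceil$.
\end{proof}

\subsection{The lower bound}

We hide one good expert and let its advantage grow as the chance that it is still hidden falls. The change of measure uses the data-processing inequality in the manner of \citet{GMS19}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The notation of this proof is independent of that of the algorithm. Fix $\eps\in(0,1/2)$ and put
\[
K=\frac NM,\qquad\lambda=(1-\eps)\ln N,\qquad\Delta=\sqrt{\frac1T\lr{\frac K4+\frac{\ln N}2}}.
\]
Here $o(1)$ refers to $N\to\infty$ and $\Delta\to0$, uniformly in $M$ and in the round. It suffices to prove the lower bound $(1-\eps-o(1))\Delta T$. Define recursively
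\[
u_t=2\sum_{i\le t}\Delta_i^2,\qquad\Delta_t=\Delta\min\left\{e^{(u_{t-1}-\lambda)^+/K},\ 1/\eps\right\}.
\]
Call round $t$ \emph{regular} if $e^{(u_{t-1}-\lambda)^+/K}\le1/\eps$. The function $\Phi(u)=\int_0^ue^{-2(v-\lambda)^+/K}dv$ satisfies $\Phi(u_t)-\Phi(u_{t-1})\le2\Delta^2$. In an irregular round,
\[
\Phi(u_{t-1})>\lambda+(1-\eps^2)K/2\ge2(1-\eps)\Delta^2T.
\]
So at least $(1-\eps)T$ rounds are regular.

Let ${\cal X}={\cal Y}=\{-1,1\}$, with the zero-one loss. Under $\PP_0$ all outcomes and all advice are independent uniform signs. Under $\PP_h$ the only change is that $\psi_t^h=y_t$ with probability $\frac12+\Delta_t$. We average over $h\in\{1,\dots,N\}$, so we may assume that the player is deterministic.

Fix a round $t$. Under each of these laws the advice vector of round $t$ is uniform and independent of the past. Let $b_h$ be the conditional mean of $X_t\psi_t^h$ given the player's observations in rounds $1,\dots,t-1$. It is the same function of the observations under every law, and $\sum_hb_h^2\le1$ by Bessel's inequality. Under $\PP_h$ the mean of $y_t$, given the advice and the past, is $2\Delta_t\psi_t^h$. The expected excess loss of the player over expert $h$ in round $t$ is therefore $\Delta_t\,\mathbb E_h[1-b_h]\ge0$. It remains to show that in a regular round
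\begin{equation}
\label{eq:hidden}
\frac1N\sum_h\mathbb E_h[1-b_h]\ge e^{-(u_{t-1}-\lambda)^+/K}-o(1),
\end{equation}
since then each regular round contributes at least $(1-o(1))\Delta$.

The likelihood ratio of $\PP_h$ to $\PP_0$ on the observations of the first $s$ rounds is
\[
{\cal L}_s^h=\prod_{i\le s:\ h\text{ queried in round }i}\lr{1+2\Delta_i\psi_i^hy_i}.
\]
Under both laws $\psi_i^hy_i$ is independent of the past and of the decision to query $h$ in round $i$. At most $M$ experts are queried in a round, so the divergences $\kappa_h=\mathbb E_0[-\ln{\cal L}_s^h]$ satisfy
\[
\frac1N\sum_h\kappa_h\le-\frac1{2K}\sum_{i\le s}\ln(1-4\Delta_i^2)=(1+o(1))\frac{u_s}K.
\]

Take the smallest $s\ge0$ with $u_{t-1}-u_s\le\lambda$. Then $u_s\le(u_{t-1}-\lambda)^++o(1)$, and so $u_s/K\le\ln(1/\eps)+o(1)$. The event $A_h=\{{\cal L}_s^h\le N^{\eps/4}\}$ has $\PP_0(A_h)\ge1-N^{-\eps/4}$ by Markov's inequality. Data processing applied to $\II_{A_h}$ gives $\kappa_h\ge-(1-N^{-\eps/4})\ln\PP_h(A_h)-o(1)$. By Jensen's inequality,
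\[
\frac1N\sum_h\PP_h(A_h)\ge e^{-u_s/K}-o(1).
\]

Under $\PP_h$ the increment of $\ln{\cal L}^h$ in round $i$ has conditional mean at most $(2+o(1))\Delta_i^2$ and conditional variance $O(\Delta_i^2)$. By Chebyshev's inequality, $\ln({\cal L}_{t-1}^h/{\cal L}_s^h)\le\lambda+\frac\eps4\ln N$ with probability $1-o(1)$. Hence $B_h=\{{\cal L}_{t-1}^h\le N^{1-\eps/2}\}$ satisfies $\PP_h(B_h)\ge\PP_h(A_h)-o(1)$. Finally,
\[
\frac1N\sum_h\mathbb E_h\left[b_h^2\II_{B_h}\right]\le N^{-\eps/2}\,\mathbb E_0\Bigl[\sum_hb_h^2\Bigr]\le N^{-\eps/2}.
\]
Since $1-b_h\ge\II_{B_h}-|b_h|\II_{B_h}$, the Cauchy--Schwarz inequality bounds the left side of \eqref{eq:hidden} from below by $\frac1N\sum_h\PP_h(B_h)-N^{-\eps/4}$. This proves \eqref{eq:hidden}.
\end{proof}

\section{Easy Extensions}

\begin{enumerate}
\item All three theorems hold for adversarial bandits with $N$ arms in which the player sees the loss of the arm it plays and of $M-1$ further arms of its choice. Our strategies use only these observations. Conversely, a player for that game yields a player for the binary game of Theorem \ref{thm:lower}.

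\item In particular, the minimax regret of the ordinary $K$-armed bandit game against an oblivious adversary is at most $\sqrt{(K-1)T}$, and it is at least $(\frac12-o(1))\sqrt{KT}$ as $K,T/K\to\infty$. Adaptive adversaries behave differently: against them a factor $\sqrt{\ln K}$ is unavoidable in high-probability bounds \citep{BCC26}.
\end{enumerate}

\appendix

\section{Lemma \ref{lem:ref}}

The reference is exponential weights with the implicit exploration of \citet{KNVM14}. The supermartingale in the proof is due to \citet{Neu15}.

\begin{lemma}
\label{lem:ref}
With the parameters of Algorithm \ref{algo:main} and $N$ sufficiently large, there is a strategy with $2m$ queries that runs expert $0$ and satisfies \eqref{eq:var} and, with probability $1-O(\eps^3)$, \eqref{eq:ref}.
\end{lemma}

\begin{proof}
Put $U'=\sqrt{NT/m}=U/\sqrt\eps$, $\gamma=1/(mU')$, and $\eta=\eps^4/U'$. Run H-INF with $m$ queries and independent randomization. Treat it as an additional expert $0$, with losses $\ell_t^0$ and regret $D_0$. Start with $q_1(0)=\eps$ and $q_1(h)=(1-\eps)/N$ for $h\ge1$. In round $t$ announce
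\[
V_t=\{h\ge1:q_t(h)\ge(1-3\eps)/N\}.
\]
Draw $A_{t,1},\dots,A_{t,m}$ independently from $q_t$, query them, and play their uniform mixture. Thus $r_t=\frac1m\sum_i\ell_t^{A_{t,i}}$. Update by
\[
\hat\ell_t^h=\frac1m\sum_{i=1}^m\frac{\ell_t^h\,\II\{A_{t,i}=h\}}{q_t(h)+\gamma},\qquad q_{t+1}(h)\propto q_t(h)e^{-\eta\hat\ell_t^h}.
\]
Sums over $h$ below include $h=0$.

Let $\nu_t=(r_t-\sum_hq_t(h)\ell_t^h)^2$. A variable in $[0,1]$ has variance at most $1/4$. Hence $\E{\nu_t}\le1/(4m)$ and $\sum_hq_t(h)(\xi_t^h)^2\le\frac14+\nu_t$, which gives \eqref{eq:var}.

We have $\sum_hq_t(h)\hat\ell_t^h=r_t-\gamma\sum_h\hat\ell_t^h$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Therefore, for every $h$ and $t$,
\begin{equation}
\label{eq:weights}
\frac1\eta\ln\frac{q_{t+1}(h)}{q_1(h)}\ge\sum_{s\le t}\xi_s^h-\sum_{s\le t}(\hat\ell_s^h-\ell_s^h)-\Xi,
\qquad\Xi=\sum_{s\le T}\sum_{h'}\lr{\gamma\hat\ell_s^{h'}+\frac\eta2q_s(h')(\hat\ell_s^{h'})^2}.
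\end{equation}
The conditional first and second moments of $\hat\ell_s^h$ are at most $1$ and $1+1/(mq_s(h))$, respectively. So
\[
\E\Xi\le\gamma(N+1)T+\frac{\eta T}2\lr{1+\frac{N+1}m}\le3U'.
\]

For $\ell\in[0,1]$ and $q>0$ we have $\frac{\gamma\ell}{q+\gamma}\le\frac{\gamma\ell}{q+\gamma\ell}\le\ln(1+\gamma\ell/q)$. Thus the conditional mean of $e^{m\gamma\hat\ell_t^h}$ is at most $(1+\gamma\ell_t^h)^m\le e^{m\gamma\ell_t^h}$. It follows that $\exp\bigl(\sum_{s\le t}(\hat\ell_s^h-\ell_s^h)/U'\bigr)$ is a supermartingale.

Let $\cal E$ be the event that
\[
\Xi\le\frac{U'}{2\eps^3},\qquad\max_{h\in\{0,h^\star\}}\max_{t\le T}\sum_{s\le t}(\hat\ell_s^h-\ell_s^h)\le\frac{U'}{2\eps^3},\qquad D_0\le\frac{U'}{\eps^3}.
\]
By Markov's inequality, the maximal inequality for nonnegative supermartingales, and Lemma \ref{lem:known}(b), it has probability $1-O(\eps^3)$. On $\cal E$, inequality \eqref{eq:weights} gives $q_t(h^\star)\ge\frac{1-\eps}Ne^{\eta S_{t-1}-\eps}$. Since $\eta\le\eps$, this is at least $(1-3\eps)/N$ when $S_{t-1}\ge-1$. For $h=0$ it gives $1\ge\eps\exp(\eta\sum_{s\le T}\xi_s^0-\eps)$. Hence
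\[
S_T=\sum_{s\le T}\xi_s^0+D_0\le\eps^{-4}\bigl(\ln(1/\eps)+2\eps\bigr)U'\le\eps^{-5}U=G,
\]
because $\ln(1/\eps)+2\eps\le\eps^{-1/2}$ for $\eps\le1/10$.
\end{proof}

\section{Lemma \ref{lem:bandit}}

The proof follows the Bayesian method of \citet{RVR16}, with the square-root potential of \citet{LS19}. The improvement by a factor $\sqrt2$ comes from telescoping the square of the expected potential.

\begin{lemma}
\label{lem:bandit}
For $K$ experts there is a strategy with one query per round and expected regret at most $\sqrt{(K-1)T}$.
\end{lemma}

\begin{proof}
Replacing every loss by an independent Bernoulli variable with the same mean preserves the player's expected loss and does not increase the expected loss of the best expert. The player can simulate this replacement, so we may assume that the losses are binary. The game is then finite. By the minimax theorem it suffices to bound the regret under an arbitrary known prior on the losses.

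Let $q_t$ be the posterior distribution of $h^\star$ before round $t$. Play an expert drawn from $q_t$, and put $\phi_t=\sum_h\sqrt{q_t(h)}\in[1,\sqrt K]$. Condition on the past, and write $\mathbb E_t$ for the conditional expectation. For $q_t(h)>0$ let $P_h$ be the law of $\ell_t^h$ and $P_h'$ its law given $h^\star=h$. Define $x_h\in[0,1]$ by $1-x_h=\sum_{v\in\{0,1\}}\sqrt{P_h(v)P_h'(v)}$. The total variation distance between the two laws is at most $\sqrt{1-(1-x_h)^2}$. The conditional regret of the round is therefore at most
\[
\rho_t=\sum_hq_t(h)\sqrt{2x_h-x_h^2}.
\]
If $h$ is played, Bayes' rule shows that $\sqrt{q_{t+1}(h)}$ has mean $(1-x_h)\sqrt{q_t(h)}$. If another expert is played, the mean is at most $\sqrt{q_t(h)}$ by Jensen's inequality. Hence $0\le\mathbb E_t[\phi_{t+1}]\le\phi_t-d$, where $d=\sum_hq_t(h)^{3/2}x_h$. Two applications of the Cauchy--Schwarz inequality, the second using $\sum_hq_t(h)^{3/2}\le1\le\phi_t$, give
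\[
\rho_t^2\le\phi_t\sum_hq_t(h)^{3/2}(2x_h-x_h^2)\le2\phi_td-d^2.
\]
Thus $\sqrt{\rho_t^2+(\mathbb E_t[\phi_{t+1}])^2}\le\phi_t$. By convexity of the Euclidean norm, $\E{\rho_t}^2+\E{\phi_{t+1}}^2\le\E{\phi_t}^2$. Summing over $t$ yields $\sum_t\E{\rho_t}^2\le K-1$, and so $\sum_t\E{\rho_t}\le\sqrt{(K-1)T}$.
\end{proof}

\end{document}
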